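# Solving smooth monotone equations in nearly linear memory and quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone equations; Derivative-free method; Memory–query trade-off; Global convergence

## Abstract

Derivative-free projection methods for monotone equations store a few vectors, but their worst-case cost is a power of $1/\varepsilon$. Cutting-plane methods have cost polynomial in $n$ and $\log(1/\varepsilon)$, but they store an $n\times n$ matrix. We show that this matrix is largely unnecessary for smooth mappings. Consider a solvable monotone equation on $\mathbb R^n$ whose Jacobian is bounded and Lipschitz continuous. Let $\ell$ be a known bound on the logarithms of $n$, $1/\varepsilon$, the two smoothness constants and the norm of a solution. Using only repeatable finite-precision evaluations of the mapping, a randomized algorithm finds a point with residual at most $\varepsilon$ with $n\ell^2(\log n)^{O(1)}$ bits of memory and expected time $(n\ell)^{O(\log\ell\,\log\log n)}$. If the Jacobian is symmetric, $O(n^{5/3}\ell^2)$ bits and expected time $(n\ell)^{O(1)}$ suffice. The method represents a global preconditioner by a few points and recomputes its entries from finite differences at those points. The exponents are large, and the results are theoretical.

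## 1. Introduction

We study the system

$$\Omega(x)=0, \tag{1.1}$$

where $\Omega:\mathbb R^n\to\mathbb R^n$ is monotone, that is, $(\Omega(x)-\Omega(y))^T(x-y)\ge0$ for all $x,y$. Examples are the optimality conditions of convex minimization and of convex–concave saddle point problems. The mapping is available only through its values.

Methods for (1.1) can be divided according to whether they store a matrix. Newton and quasi-Newton methods do, and so do cutting-plane methods, whose cost is polynomial in $n$ and $\log(1/\varepsilon)$ (Lüthi, 1985; Nemirovski et al., 2010). Avoiding the matrix is the main motivation for derivative-free methods built on the projection step of Solodov and Svaiter (1999), such as the inertial conjugate gradient method of Yuan et al. (2024). The known global bounds for low-storage methods, however, are powers of $1/\varepsilon$. The optimal dimension-free bound is of order $1/\varepsilon$ (Yoon and Ryu, 2021), and higher-order methods only lower the exponent (Jiang and Yoon, 2026). It is natural to ask whether this exponential loss is the price of not storing a matrix.

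Woodworth and Srebro (2019) raised the corresponding question for nonsmooth convex minimization. Polynomial lower bounds were proved by Marsden et al. (2022), Blanchard et al. (2023a), Chen and Peng (2023) and Menart et al. (2026). For feasibility problems with a separation oracle the loss is real: gradient descent is essentially optimal at nearly linear memory (Blanchard, 2024), and exponential trade-offs hold at high accuracy (Yu and Blanchard, 2026). The closest positive result is the recursive cutting-plane method of Blanchard et al. (2023b). With $p$ blocks it uses $O((n^2/p)\log(1/\varepsilon))$ bits and $O((n/p)\log(1/\varepsilon))^p$ queries, so saving a power of $n$ in memory costs exponentially many queries.

We prove that smooth monotone equations behave differently. Assume that (1.1) has a solution of norm at most $R$, that $\|\Omega'\|\le L$, and that $\Omega'$ is $M$-Lipschitz. Let $n,L,M,R,1/\varepsilon\le2^\ell$ with $\ell$ known. Then randomized algorithms that never return a wrong answer find $z$ with $\|\Omega(z)\|\le\varepsilon$ within the following bounds.

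| Jacobian | Memory in bits | Expected time | Result |
|---|---|---|---|
| general | $n\ell^2(\log n)^{O(1)}$ | $(n\ell)^{O(\log\ell\,\log\log n)}$ | Theorem 4.1 |
| symmetric | $O(n^{5/3}\ell^2)$ | $(n\ell)^{O(1)}$ | Theorem 4.2 |

For example, take $\log_2(1/\varepsilon)=\ell=n^{0.1}$. The earlier bounds known to us with at most $n^{1.9}$ bits are exponential in a power of $n$, whereas these are quasi-polynomial and polynomial. The second result shows that subquadratic memory is compatible with polynomially many queries in convex minimization, provided the gradient and the Hessian are Lipschitz. We assume more smoothness than Yuan et al. (2024), but its constant enters only through $\log M$.

The idea is to use the mapping as a read-only memory. A stored point costs $n$ numbers and gives access to $n^2$ Jacobian entries. We show that a few well-chosen Jacobians determine a global preconditioner, and that the right points can be found by solving monotone equations of smaller dimension.

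Several tools are classical. They are the parametrization of Minty (1962), the partial inverse of Spingarn (1983), the perceptron argument (Novikoff, 1962), pairwise independent sampling (Chor and Goldreich, 1989) and volume-based pivoting (Gu and Eisenstat, 1996). We also use derivative estimates for monotone maps of the type in Alberti and Ambrosio (1999), and small-space linear algebra modulo primes (Wiedemann, 1986; Liu et al., 2025). The averaging in Lemma 3.3 is related to the accuracy certificates of Nemirovski et al. (2010). The statements we need are proved below.

Section 2 presents the algorithm and Section 3 proves its convergence. Section 4 constructs the compression step and derives the two complexity bounds. Section 5 concludes.

## 2. The algorithm

An *evaluation* receives a dyadic point and an integer $\tau$, and returns the value of the mapping with error at most $2^{-\tau}$. Evaluations are repeatable: the same input gives the same answer. *Time* counts evaluations and bit operations. *Memory* counts all bits held by the algorithm, including queries, answers and random bits that are reused. Norms are Euclidean or spectral unless marked otherwise, and $\|v\|_G^2=v^TGv$ for $v\in\mathbb R^n$.

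Let $\mathcal C(n,\ell)$ be the class of $C^1$ maps $F:\mathbb R^n\to\mathbb R^n$ such that, for all $x,y,v$,

$$v^TF'(x)v\ge2^{-\ell}\|v\|^2,\quad \|F'(x)\|\le2^\ell,\quad \|F'(x)-F'(y)\|\le2^\ell\|x-y\|,\quad \|F(0)\|\le2^\ell .$$

Such a map has a unique zero $\bar x$, and $\|\bar x\|\le4^\ell$. To *solve* $F$ means to find $z$ with $\|z-\bar x\|\le2^{-\ell}$. We fix an integer $P$ with $n\ell\le P\le4^\ell$. All implied constants are absolute, and we may assume that $\ell$ exceeds a large absolute constant.

**Frames.** Let $A=H+S$, where $H$ is symmetric positive definite and $S$ is skew-symmetric. On pairs $(x,y)\in\mathbb R^{2n}$ put

$$\|(x,y)\|_A^2=x^THx+(y-Sx)^TH^{-1}(y-Sx),\qquad q(x,y)=x^Ty .$$

Let $\Phi=\sigma F$ with $\sigma>0$, and let $K\ge3$. We call $(A,z)$ a *$K$-frame* for $\Phi$ if there is a point $c$ such that

$$\|(x-\bar x,\Phi(x))\|_A\le K\big(1+\Phi(x)^T(x-c)\big)\quad\text{for all }x, \tag{2.1}$$

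$$\|(c-\bar x,0)\|_A\le K,\qquad \|(z-\bar x,0)\|_A\le K. \tag{2.2}$$

The algorithm does not need to know $c$.

Write $H=CC^T$. The *normalized coordinates* of a pair $(x,y)$ are

$$p=(\xi,\eta),\qquad \xi=C^T(x-z),\qquad \eta=C^{-1}\big(y-S(x-z)\big).$$

On differences of pairs, this change preserves $q$ and turns $\|\cdot\|_A$ into the Euclidean norm. The graph of $\Phi$ becomes the graph $\Gamma$ of a strongly monotone map $\hat\Phi$. Let $\bar p$ and $p_c=(\xi_c,\eta_c)$ correspond to $(\bar x,0)$ and $(c,0)$. Then $\|\bar p\|\le K$, $\|p_c\|\le2K$, and

$$\|p-p_c\|\le K\big(2+q(p-p_c)\big)\qquad(p\in\Gamma). \tag{2.3}$$

In particular,

$$\eta^T(\xi-\xi_c)\ge\|\eta\|/K-4-2K\|\xi-\xi_c\|\qquad((\xi,\eta)\in\Gamma). \tag{2.4}$$

The algorithm maintains a frame while $\sigma$ grows. The absolute constant $\kappa$ below comes from the construction in Section 4.

**Algorithm 1.**

**Step 0.** Let $\chi(0)=0$ and $\chi'(t)=\min\{1,\max\{0,|t|-4^\ell\}\}$. Replace $F(x)$ by $F(x)+2^\ell\chi(x)$, with $\chi$ applied to each coordinate. Put $\rho=3n4^\ell$, $\sigma=2^{-\ell}\rho^{-2}$, $A=\rho^{-2}I$ and $z=0$.

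**Step 1.** If $\sigma\ge9P^{4(\kappa+7)}8^\ell$, return $z$.

**Step 2.** Replace $\sigma$ by $P\sigma$ and $A$ by $PA$.

**Step 3.** Apply Lemma 3.3 a constant number of times to obtain a $P^7$-frame $(A,z)$ for $\sigma F$.

**Step 4** (compression). Find a matrix $A^+$ with positive definite symmetric part, described without reference to $A$, such that

$$\|\cdot\|_{A^+}\le P^{\kappa}\|\cdot\|_A. \tag{2.5}$$

**Step 5.** Erase the description of $A$, put $A=A^+$, and go to Step 1.

Matrices are held as *expressions*. The leaves of an expression are stored dyadic arrays, multiples of $I$, and Jacobians $F'(x)$ at stored points. The operations are sums of $P^{O(1)}$ terms, products, transposes, submatrices, inverses and Cholesky factors. All matrices have size at most $n$ and norm $2^{O(\ell)}$. Every matrix that is inverted or factored has an inverse of norm $2^{O(\ell)}$.

A routine is *light* if it uses $O(n\ell)$ bits and an expected $P^{O(1)}$ steps. Here a step is a bit operation, an evaluation, or a request for an entry of a given expression, at precision $O(\ell)$. We also admit, as one operation, a dyadic matrix whose entries are computed by a deterministic light routine. The *depth* of an expression is its nesting depth, with leaves at depth one.

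**Remark 2.1.** An expression denotes an exact real matrix. Only stored arrays are rounded, to $O(\ell)$ bits per entry. Theorem 3.1 shows that throughout the algorithm

$$\sigma,\ \sigma^{-1},\ \|H\|,\ \|H^{-1}\|,\ \|S\|\le2^{O(\ell)}. \tag{2.6}$$

The lemmas on frames assume (2.6) and $K\le P^{O(1)}$. The coordinate changes are then $2^{O(\ell)}$-Lipschitz. Since all approximate tests have slack at least $P^{-O(1)}$, precision $O(\ell)$ suffices for them. Counts of size $O(n\ell)$ are bounded by $P^2$, so the exponents of $P$ in frame constants do not depend on the constant in (2.6).

**Lemma 2.1.** *An entry of an expression of depth $D\le\ell$ can be computed with error $2^{-\tau}$ in time $(P\tau)^{O(D)}$. The computation uses $O(Dn(\tau+D\ell))$ working bits and evaluations of precision $O(\tau+D\ell)$.*

**Proof.** A Jacobian entry is obtained from a difference quotient with step $2^{-\tau-O(\ell)}$. Each algebraic operation is $2^{O(\ell)}$-Lipschitz near its arguments. It therefore suffices to apply it to dyadic approximations of those arguments with $\tau+O(\ell)$ bits. The approximations are not stored. An entry is recomputed whenever it is needed, and by repeatability it always has the same value.

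Sums and products are immediate. Entries of inverses and Cholesky factors are obtained from minors by divisions and square roots. So it remains to compute the determinant of an integer matrix $E$ with $s$-bit entries, $s\ge\log_2 n$, in polynomial time and with $O(ns)$ bits.

Fix a prime larger than $n$ with $O(\log(ns))$ bits. Apply $E$ repeatedly to each unit vector to find $\operatorname{tr}E^j$, $1\le j\le n$, modulo this prime. Newton's identities then give $\det E$ modulo the prime. Only $O(n)$ residues are held at a time. Since $|\det E|\le2^{O(ns)}$, Chinese remaindering, one prime at a time, recovers $\det E$ with $O(ns)$ bits. Induction on the depth completes the proof. ∎

**Lemma 2.2.** *Let $E$ be a symmetric expression with $2^{-O(\ell)}I\preceq E\preceq2^{O(\ell)}I$, and let $k\ge1$. A light routine finds at most $k$ columns of $E$ whose span $V$ has the following properties.*

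*(i) $v^TE^{-1}v\le2n\|v\|^2$ for $v\in V$.*

*(ii) If $\dim V<k$, then $e^TEe\le2n\|e\|^2$ for $e\perp V$.*

*Given the column indices, an orthonormal basis of $V$ is an expression of depth $O(1)$ over $E$.*

**Proof.** Start with the empty index set $\mathcal I$, whose determinant is $1$. Add or remove single indices, keeping $|\mathcal I|\le k$. Accept only moves that multiply $\det E_{\mathcal{II}}$ by at least $3/2$, and stop only when no move multiplies it by more than $2$. There are $O(n\ell)$ moves.

The ratios for removals are the diagonal entries of $E_{\mathcal{II}}^{-1}$, so finally $E_{\mathcal{II}}^{-1}\preceq2nI$. For $v\in V$ we have $v^TE^{-1}v=v_{\mathcal I}^TE_{\mathcal{II}}^{-1}v_{\mathcal I}$, which gives (i).

The ratios for additions are the diagonal entries of the positive semidefinite matrix $E-E_{:\mathcal I}E_{\mathcal{II}}^{-1}E_{\mathcal I:}$. Its quadratic form agrees with that of $E$ on $V^\perp$, which gives (ii). The basis is obtained from the Cholesky factor of the Gram matrix of the columns. ∎

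## 3. Global convergence

The original problem is subject to the following hypothesis.

**Hypothesis A.** (i) The mapping $\Omega$ is monotone and has a zero of norm at most $R$.

(ii) It is differentiable, $\|\Omega'(x)\|\le L$, and $\|\Omega'(x)-\Omega'(y)\|\le M\|x-y\|$ for all $x,y$.

(iii) An integer $\ell$ with $n,L,M,R,1/\varepsilon\le2^\ell$ is known.

It is enough to solve maps of the class $\mathcal C$. Indeed, put $\mu=2^{-2\ell-1}$ and $F(x)=\Omega(x)+\mu x$. Then $F\in\mathcal C(n,2\ell+1)$. If $\Omega(x^*)=0$ and $\|x^*\|\le R$, monotonicity gives $\bar x^T(\bar x-x^*)\le0$, so $\|\bar x\|\le R$. A point $z$ that solves $F$ therefore satisfies $\|\Omega(z)\|\le\mu R+L\mu\le\varepsilon$.

From now on $F\in\mathcal C(n,\ell)$. Step 0 keeps its zero and its strong monotonicity constant, at most doubles its smoothness constants, and preserves symmetry of the Jacobian.

**Lemma 3.1.** *(i) Step 0 produces a $3$-frame.*

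*(ii) If $(A,z)$ is a $K$-frame for $\Phi$, then $(PA,z)$ is a $\sqrt PK$-frame for $P\Phi$.*

*(iii) If $(A,z)$ is a $K$-frame for $\sigma F$, then $\|z-\bar x\|\le3K^2(2^\ell/\sigma)^{1/2}$.*

**Proof.** (i) Take $c=\bar x$ and put $t=\|x-\bar x\|/\rho$. The left side of (2.1) is at most $3t$. Since $\|\chi(x)-(x-\bar x)\|\le\rho$, we have $1+\Phi(x)^T(x-\bar x)\ge1+t^2-t\ge t$. Condition (2.2) is clear.

(ii) We have $\|(x,Py)\|_{PA}=\sqrt P\|(x,y)\|_A$. For $c'=\bar x+(c-\bar x)/P$,

$$P\Phi(x)^T(x-c')=\Phi(x)^T(x-c)+(P-1)\Phi(x)^T(x-\bar x)\ge\Phi(x)^T(x-c).$$

Both frame conditions follow.

(iii) Let $\|v\|_H=1/(2K)$, and let $p_\pm\in\Gamma$ lie over $c\pm v$. By (2.3), $\|p_\pm-p_c\|\le2K+\|p_\pm-p_c\|/2$, so $\|p_\pm-p_c\|\le4K$. Hence $4\sigma2^{-\ell}\|v\|^2\le q(p_+-p_-)\le8$. By homogeneity, $\|v\|\le3K(2^\ell/\sigma)^{1/2}\|v\|_H$ for every $v$. Take $v=z-\bar x$. ∎

The map $\hat\Phi$ may have an exponentially large Lipschitz constant. Its resolvent can nevertheless be approximated cheaply.

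**Lemma 3.2.** *Given a $K$-frame, a vector $w$ and $\omega\in(0,1)$ with $\|w\|,1/\omega\le P^{O(1)}$, a deterministic light routine finds the zero $\xi_w$ of $g(\xi)=\xi+\hat\Phi(\xi)-w$ with error at most $\omega$.*

**Proof.** Put $N=\|w\|+3K$. Comparison with $\bar p$ and nonexpansiveness of the resolvent give $\|\xi_w\|\le N$. For $\|\xi\|\le2N$, monotonicity and (2.4) give, with an absolute constant $c_0\ge1$,

$$g(\xi)^T(\xi-\xi_w)\ge\|\xi-\xi_w\|^2,\qquad g(\xi)^T(\xi-\xi_c)\ge\|g(\xi)\|/K-c_0N^2 .$$

Put $\theta=\omega^2/(128c_0N^2)$, $\alpha=\theta/K$ and $\xi_\theta=(1-\theta)\xi_w+\theta\xi_c$. Then $\|\xi_\theta\|\le N$ and $\|\xi_\theta-\xi_w\|\le\omega/8$. If $\|\xi-\xi_\theta\|\ge\omega/4$, the two inequalities yield

$$\|g(\xi)\|\ge\omega/8,\qquad g(\xi)^T(\xi-\xi_\theta)\ge\alpha\|g(\xi)\|.$$

Start at $0$ and take steps of length $\alpha$ in the direction $-g(\xi)$, staying in place if the computed value is zero. Outside the ball of radius $\omega/4$ about $\xi_\theta$, a step reduces $\|\xi-\xi_\theta\|^2$ by at least $\alpha^2$, and by at least $\alpha^2/2$ after rounding. Thus the iterates satisfy $\|\xi\|\le2N$ and enter that ball within $\lceil2N^2/\alpha^2\rceil$ steps. Afterwards they remain within $\omega/4+2\alpha$ of $\xi_\theta$. Return the last iterate. ∎

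**Lemma 3.3.** *From a $K$-frame $(A,z)$, a light routine produces a $150n^2\sqrt K$-frame $(A',z')$ with $\|\cdot\|_{A'}\le\sqrt{5K}\,\|\cdot\|_A$. The matrix $A'$ is an expression of depth $O(1)$ over $A$ and $O(n\ell)$ further stored bits.*

**Proof.** The proof has three parts.

*Part I. Coordinates.* Put $\hat S=C^{-1}SC^{-T}$ and $\Theta=(I-\hat S)(I+\hat S)^{-1}$, an orthogonal matrix. Write points as $p=(a,b)$, where

$$a=(\xi+\eta)/\sqrt2,\qquad b=\Theta(\xi-\eta)/\sqrt2 .$$

Then $\|p\|^2=\|a\|^2+\|b\|^2$ and $2q(p)=\|a\|^2-\|b\|^2$. The pairs $(x,0)$ are exactly the points with $a=b$. The set $\Gamma$ is the graph $b=T(a)$ of a nonexpansive $C^1$ map, which Lemma 3.2 evaluates to accuracy $P^{-O(1)}$. Define $\beta(p,p')=a^Ta'-b^Tb'$, so that $q(p-p')=q(p)+q(p')-\beta(p,p')$.

Let $\bar T(w)$ be the mean of $T(w+u)$ for $u$ uniform on the boundary of $[-1,1]^n$. This map is nonexpansive. With $p_c=(a_c,a_c)$, (2.3) gives

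$$\|T(a)-a_c\|^2\le\|a-a_c\|^2-2\|a-a_c\|/K+4 .$$

By Jensen's inequality, $\|\bar T(w)-a_c\|^2\le t^2-2t/K+n+4$, where $t=\|w-a_c\|$. Hence $\bar T$ maps the ball of radius $(n+4)K$ about $a_c$ into itself. It therefore has a fixed point $w^*$ with $\|w^*\|\le7nK$.

*Part II. A sample.* For a prime $\pi=P^{O(1)}$, draw two uniform vectors $g,g'$ modulo $\pi$. Identify $g+jg'$, $1\le j\le\pi$, with points $u_j$ of a regular grid in $[-1,1]^n$. These points are pairwise independent and are described by $O(n\ell)$ bits. Let $u_j^{i\pm}$ be $u_j$ with its $i$th coordinate replaced by $\pm1$.

The *sample at $w$* consists of the $2n\pi$ points $p_j^{i\pm}=(w+u_j^{i\pm},T(w+u_j^{i\pm}))$. Let $m=(m_a,m_b)$ be their mean, and define a matrix $\hat T$ by

$$(e_i,\hat Te_i)=\frac1{2\pi}\sum_j\big(p_j^{i+}-p_j^{i-}\big). \tag{3.1}$$

By Chebyshev's inequality, $m$ approximates $(w,\bar T(w))$. Likewise $\hat T$ approximates the mean of $T'$ over $w+[-1,1]^n$, which has norm at most $1$. Errors and failure probabilities can be made smaller than any fixed power of $1/P$.

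The contraction $(1-\theta)\bar T$ has a fixed point $w_\theta$ with $\|w_\theta-w^*\|\le\|w^*\|$. Thus $\|w_\theta\|\le14nK$ and $\|\bar T(w_\theta)-w_\theta\|=O(\theta nK)$. Take $\theta=P^{-O(1)}$ small enough, and iterate this contraction $P^{O(1)}$ times from $0$, using a fresh sample each time. At the final point $w$ draw one more sample. Let $T_0$ be the dyadic approximation of $\hat T$ computed by Lemma 3.2, with $\|T_0-\hat T\|\le1/K$.

With probability at least $1/2$, the inequalities

$$\|w\|\le15nK,\qquad \|m_a-m_b\|\le\frac1{25nK},\qquad \|T_0\|<1+\frac1K \tag{3.2}$$

hold with slack. They can be checked, the last by leading principal minors. Repeat until they are verified, and store $w,g,g'$.

*Part III. The new frame.* Put $Y=(1-2/K)T_0$. Then $\|Y\|\le1-1/K$ and $\|Y-\hat T\|\le4/K$. Let $A'$ be the matrix whose graph is the subspace $b=Ya$, namely

$$A'=S+C(I-\Theta^TY)(I+\Theta^TY)^{-1}C^T .$$

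On this subspace $q\ge\|a\|^2/(2K)$, so the symmetric part of $A'$ is positive definite. Expanding the definition of the norm shows that, for every difference of pairs $d=(d_a,d_b)$,

$$\|d\|_{A'}^2=-2q(d)+\max_{0\ne l\in\operatorname{graph}A'}\frac{\beta(d,l)^2}{q(l)}\le-2q(d)+2K\|d_a-Y^Td_b\|^2 .$$

This is at most $5K\|d\|^2$. With the seminorm $\psi(d)=\|d_a-\hat T^Td_b\|$, it also gives

$$\|d\|_{A'}\le\sqrt{2K}\,\big(\psi(d)+4\|d\|/K\big)\qquad\text{if }q(d)\ge0. \tag{3.3}$$

Let $p\in\Gamma\cup\{p_c\}$. Every sample point $p'$ satisfies $q(p-p')\ge-1$, by monotonicity or by (2.1). It also satisfies $q(p'-m)\le2n$. Therefore

$$\beta(p-m,p'-m)\le q(p-m)+2n+1 .$$

The left side has mean zero over the sample. Its mean absolute value is thus at most twice the right side. Using (3.1) and summing over $i$, we obtain

$$\psi(p-m)\le2n\big(q(p-m)+2n+1\big). \tag{3.4}$$

Let $p_1=(m_a,m_a)$, which corresponds to a pair $(c_1,0)$. By (3.2), $\|p_1-\bar p\|\le24nK$ and

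$$q(p-m)\le q(p-p_1)+\|p-\bar p\|/K+1 .$$

Since $q(\bar p-p_1)=0$, (3.4) gives $\psi(\bar p-m)\le4n(n+1)$. Also $q(p-\bar p)\ge0$. Combining (3.3) and (3.4), we get

$$\|p-\bar p\|_{A'}\le2n\sqrt{2K}\,\big[q(p-p_1)+3\|p-\bar p\|/K+4n+4\big]. \tag{3.5}$$

Suppose that $p$ corresponds to $(x,y)$ with $y=\Phi(x)$. By (2.1), the bracket is at most $y^T(x-c_1)+3y^T(x-c)+4n+7$. Adding $(4n+3)y^T(x-\bar x)\ge0$ bounds it by $(4n+7)(1+y^T(x-c'))$, where

$$c'=\frac{c_1+3c+(4n+3)\bar x}{4n+7}.$$

This proves (2.1) for $A'$.

For $p=p_c$, the bracket in (3.5) is at most $4n+7$. Finally, $\psi(p_1-\bar p)\le1+4n(n+1)$, so (3.3) gives $\|p_1-\bar p\|_{A'}\le149n^2\sqrt K$. Taking for $z'$ a rounding of $c_1$ proves (2.2). ∎

**Theorem 3.1.** *Let $F\in\mathcal C(n,\ell)$, and let Step 4 satisfy (2.5). Then Algorithm 1 solves $F$ in $O(\ell/\log P)$ iterations, and (2.6) holds throughout.*

**Proof.** We claim that $(A,z)$ is a $P^{\kappa+7}$-frame at Step 1. This holds initially by Lemma 3.1(i). Step 2 raises the exponent by $1/2$. Lemma 3.3 replaces an exponent $e$ by at most $3+e/2$, so a constant number of applications brings it down to $7$. Step 4 restores the claim.

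The stopping test is met after $O(\ell/\log P)$ iterations, and Lemma 3.1(iii) gives the accuracy. Each iteration multiplies $\sup_{d\neq0}\|d\|_A/\|d\|$, taken in the original coordinates, by at most $P^{O(1)}$. This supremum therefore stays below $2^{O(\ell)}$, which implies (2.6). ∎

**Remark 3.1.** Step 4 may simply store all entries of $A$, rounded. All expressions then have depth $O(1)$, and $F$ is solved in expected time $P^{O(1)}$ with $O(n^2\ell)$ bits. We call this the *dense version*.

## 4. Compression and complexity bounds

We first find points whose Jacobians reveal the frame on a prescribed subspace. Subspaces are taken in normalized coordinates.

**Lemma 4.1.** *Let $(A,z)$ be a $K$-frame. Let $V$ be a $d$-dimensional subspace whose orthonormal basis $Q$ is an expression, and put $\Pi=QQ^T$, $\Pi^\perp=I-\Pi$. A light routine, with an expected $P^{O(1)}$ calls to a solver for $\mathcal C(d,O(\ell))$, finds a point $x$ such that $J=C^{-1}(\Phi'(x)-S)C^{-T}$ satisfies*

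$$\|v\|+\|Jv\|\le K_1\big(\|\Pi^\perp v\|+\|\Pi Jv\|\big)\quad\text{for all }v, \tag{4.1}$$

*where $K_1=(nK)^{O(1)}$. No solver is needed if $d=0$.*

**Proof.** Exchange the $V$-components of $\xi$ and $\eta$. This preserves $q$ and the norm, so (2.3) and (2.4) hold in the new coordinates. The set $\Gamma$ becomes the graph of a strictly monotone $C^1$ map $\Psi$, the partial inverse of $\hat\Phi$. To evaluate $\Psi(\xi)$, solve

$$Q^T\hat\Phi(\Pi^\perp\xi+Q\zeta)-Q^T\xi=0$$

for $\zeta\in\mathbb R^d$. By (2.6), this equation belongs to $\mathcal C(d,O(\ell))$ for all arguments used below.

We first find a cube on which $\Psi$ is bounded. Put $r=1/(4K)$ and start with $\xi=0$, so that $\|\xi-\xi_c\|\le2K$. Compute the $2n$ values $\Psi(\xi\pm re_i)$. If one of them, $\eta$, has norm at least $40K^3$, then (2.4) gives

$$\eta^T(\xi-\xi_c)\ge\frac{3\|\eta\|}{4K}-10K^2\ge\frac{\|\eta\|}{2K}.$$

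Replacing $\xi$ by $\xi-\eta/(2K\|\eta\|)$ then reduces $\|\xi-\xi_c\|^2$ by at least $1/(4K^2)$. Allowing for rounding, after $O(K^4)$ such updates all $2n$ values have norm at most $42K^3$.

For $\|u\|\le r/(2\sqrt n)$, monotonicity now gives $\Psi(\xi+u)^T(\pm re_i-u)\le84K^3r$. Choosing the largest coordinate of $\Psi(\xi+u)$, we find

$$\|\Psi(\xi+u)\|\le N:=168\sqrt nK^3 .$$

This holds in particular on the cube $\|u\|_\infty\le h:=r/(2n)$.

Choose a uniform point in this cube. Integration along coordinate lines gives $\mathbb E\operatorname{tr}\Psi'\le nN/h$. This bounds the expected Frobenius norm of the symmetric part of $\Psi'$, which is positive semidefinite.

For the skew part, fix all coordinates except $u_i$ and $u_j$. The planar map $(u_i,u_j)\mapsto(\Psi_i,\Psi_j)$ is injective, and its image has area at most $4N^2$. Its Jacobian determinant equals the determinant of its symmetric part plus $s_{ij}^2$, where $s_{ij}=(\partial_j\Psi_i-\partial_i\Psi_j)/2$. The change of variables formula gives $\mathbb Es_{ij}^2\le N^2/h^2$. Altogether,

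$$\mathbb E\|\Psi'\|_F\le2nN/h .$$

If $x$ is the corresponding point in the original coordinates, then

$$\Psi'=(\Pi+\Pi^\perp J)(\Pi J+\Pi^\perp)^{-1}.$$

This matrix is a $2^{O(\ell)}$-Lipschitz function of $x$ and of $u$. We may therefore sample $u$ from a grid and round $x$, both at precision $O(\ell)$. With probability at least $1/2$, the matrix at the rounded point has Frobenius norm at most $5nN/h$. Repeat until the bound $6nN/h$ is verified. The matrix sends $\Pi Jv+\Pi^\perp v$ to $\Pi v+\Pi^\perp Jv$, so (4.1) follows. ∎

**The skew part.** Step 4 begins by applying Lemma 4.1 with $V=\{0\}$. This gives a point $x_0$ with $\|J\|\le K_1$. Let $S_0$ be the skew part of $\Phi'(x_0)$. Then $\|C^{-1}(S_0-S)C^{-T}\|\le K_1$, so

$$\|\cdot\|_{H+S_0}\le(1+K_1)\|\cdot\|_A .$$

We replace $S$ by $S_0$, which is described by the single point $x_0$. From now on, $K_1=P^{O(1)}$ denotes the constant of Lemma 4.1 for this new frame.

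It remains to describe, without using $H$, a symmetric matrix $G$ with

$$H\preceq G\preceq P^{O(1)}H. \tag{4.2}$$

Then $A^+=G+S_0$ satisfies (2.5).

In the proofs we write each bilinear form $G$ in normalized coordinates, as $C^{-1}GC^{-T}$, so that $H$ becomes $I$. In the original coordinates, $J$ is $\Phi'(x)-S_0$. Hence a formula in such Jacobians that is compatible with congruence can be evaluated without $H$.

For the output of Lemma 4.1, put $U=JQ(Q^TJQ)^{-1}$, so that $Q^TU=I$. For $\zeta\in\mathbb R^d$, the vector $v=Q(Q^TJQ)^{-1}\zeta$ lies in $V$. By (4.1),

$$Jv=U\zeta,\qquad \|v\|+\|U\zeta\|\le K_1\|\zeta\|. \tag{4.3}$$

**Lemma 4.2.** *Let $k\ge1$ and $2^{-O(\ell)}\le\alpha\le\alpha'\le2^{O(\ell)}$. Start from a matrix $G$ with $\alpha I\preceq G\preceq\alpha'I$, and repeat the following round.*

1. *Apply Lemma 2.2 to $(2nG)^{-1}$ to obtain $V$.*
2. *Apply Lemma 4.1 to $V$ to obtain $J$ and $U$.*
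3. *Add to $G$ a matrix $X$ with $UU^T\preceq X\preceq\alpha'I$.*

*Stop after the first round with $\dim V<k$. In every round, $v^TGv\le\|v\|^2$ on $V$ before the addition. There are $O(1+(n/k)\log(2n\alpha'/\alpha))$ rounds, and finally $G\succeq I/K_2$, where $K_2=1+4n^2(1+K_1)^2$.*

**Proof.** The first claim is Lemma 2.2(i). Since $Q^TU=I$, we also have $v^TXv\ge\|v\|^2$ on $V$. If $\dim V=k$, the minimax principle gives $\det(G+X)\ge2^k\det G$. After $t$ such rounds, $2^{kt}\alpha^n\le((t+1)\alpha')^n$. This bounds the number of rounds.

In the last round, write an arbitrary vector as $y=UQ^Ty+e$. Then $e\perp V$ and $\|e\|\le(1+K_1)\|y\|$. Lemma 2.2(ii) gives $\|e\|_{G^{-1}}\le2n\|e\|$. Taking the inner product with $y$, we obtain

$$\|y\|\le\|y\|_X+2n(1+K_1)\|y\|_G\le\sqrt{K_2}\,\|y\|_{G+X}. \qquad ∎$$

### 4.1. Nonlinear monotone equations

The matrix $UU^T$ has no short description, because it depends on $Q$. We replace it by a matrix that depends only on $J$ and on a coarser approximation of $H$.

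**Lemma 4.3.** *Let $k\ge1$ and $D=\log_2(2+\ell/\log_2P)$. Step 4 can be performed with an expected $P^{O(1)}$ light routines and calls to solvers for $\mathcal C(d,O(\ell))$, $d\le k$. The matrix $A^+$ is an expression of depth $O(D)$ in the Jacobians at $O(D+n\ell/k)$ stored points.*

**Proof.** Suppose that $G$ is described without $H$ and satisfies $I\preceq G\preceq\Lambda I$ in normalized coordinates. By (2.6), a multiple of the identity in the original coordinates has this property with $\Lambda=2^{O(\ell)}$.

Put $\gamma=\Lambda^{1/3}$. Keep $G$ fixed, and run Lemma 4.2 from the starting matrix $G/\gamma$, with

$$X=\gamma K_1^2\,WG^{-1}W^T,\qquad W=(J^{-1}+G^{-1})^{-1}. \tag{4.4}$$

These formulas are compatible with congruence. Every subspace $V$ produced in the run satisfies $\|v\|_G\le\sqrt\gamma\|v\|$ for $v\in V$. We verify the two bounds on $X$.

For the lower bound, take $v$ and $\zeta$ as in (4.3). Then

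$$U\zeta=W(v+G^{-1}U\zeta),\qquad \|v+G^{-1}U\zeta\|_G\le\sqrt\gamma\|v\|+\|U\zeta\|\le\sqrt\gamma K_1\|\zeta\| .$$

Hence $UU^T\preceq X$.

For the upper bound, let $\|u\|_G\le1$, and put $y=Wu$ and $v=u-G^{-1}y$. Then $y=Jv$, so $v^Ty\ge0$ and

$$\|v\|_G^2+\|y\|_{G^{-1}}^2\le\|u\|_G^2\le1 .$$

It follows that $\|v\|\le1$ and $\|\Pi y\|\le\sqrt\gamma$. By (4.1), $\|y\|\le2K_1\sqrt\gamma$. Thus $X\preceq4K_1^4\gamma^2I$.

Lemma 4.2 applies with $\alpha=1/\gamma$ and $\alpha'=4K_1^4\gamma^2$. After $O(1+(n/k)\log(\Lambda P))$ rounds, the matrix $G'=K_2(G/\gamma+\sum X)$ satisfies

$$I\preceq G'\preceq P^{c_2}\Lambda^{2/3}I$$

for an absolute constant $c_2$. It has depth $O(1)$ over $G$ and needs one new stored point per round.

While $\Lambda>P^{6c_2}$, we can therefore replace $\Lambda$ by $\Lambda^{5/6}$. After $O(D)$ repetitions we reach (4.2). The successive values of $\log\Lambda$ sum to $O(\ell)$, which bounds the number of points. ∎

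**Theorem 4.1.** *Let Hypothesis A hold, with $n\ge4$, and let $1/\log_2n\le\delta\le1$. A randomized algorithm using only repeatable evaluations of $\Omega$ returns $z$ with $\|\Omega(z)\|\le\varepsilon$. Its answer is always correct, it uses at most*

$$(2/\delta)^{O(1)}\,n^{1+\delta}\ell^2$$

*bits of memory, and its expected time is*

$$(n\ell)^{O\left(\log\frac2\delta\,\cdot\,\log\frac{2\ell}{\delta\log_2n}\right)} .$$

*In particular, $n\ell^2(\log n)^{O(1)}$ bits and expected time $(n\ell)^{O(\log\ell\,\log\log n)}$ suffice.*

**Proof.** After the reduction in Section 3, use Algorithm 1 with Lemma 4.3, and solve the smaller equations recursively. Put

$$n_j=\big\lceil n^{1-(2^j-1)\delta}\big\rceil,\qquad j_*=\lceil\log_2(1+1/\delta)\rceil .$$

At level $j<j_*$ the dimension is at most $n_j$, and we take $k=n_{j+1}$. At level $j_*$ the dimension is one, and we use bisection.

The class parameter $\ell_j$ grows by a constant factor per level, so $\ell_j\le(2/\delta)^{O(1)}\ell$. At level $j$ take $P=n\ell_j$, with the original $n$. The expressions of every level then have depth $O(D_*)$, where $D_*=\log_2(2\ell/(\delta\log_2n))$. Evaluations of a subproblem are repeatable, because they are deterministic computations from stored data and from evaluations one level up.

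Only one problem per level is active at a time. It holds at most two compressed frames and $O(n_j\ell_j)$ further bits. Since $n_j^2/n_{j+1}\le4n^{1+\delta}$, Lemma 4.3 bounds this by $O(n^{1+\delta}\ell_j^2)$ bits.

By Lemma 2.1, an evaluation of precision $\tau$ at level $j+1$ needs precision $O(\tau+D_*\ell_j)$ at level $j$. All precisions are therefore at most $(2/\delta)^{O(1)}D_*\ell$. The nested computations of entries use $(2/\delta)^{O(1)}nD_*^2\ell$ working bits, which is within the stated bound.

A problem at any level makes an expected $(n\ell)^{O(1)}$ recursive calls. Its own work costs an expected $(n\ell)^{O(D_*)}$ operations and evaluations at its level. Each evaluation requested by one of its subproblems has the same cost bound. These bounds are uniform over the problems and their histories. Multiplying over the levels gives expected time $(n\ell)^{O(j_*D_*)}$.

Every random choice is verified before it is used in a frame, so the answer is always correct. The last assertion is the case $\delta=1/\log_2n$. ∎

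**Remark 4.1.** The theorem is also informative at polynomial accuracy. Fix $\delta$, and let $L,M,R,1/\varepsilon\le n^a$ for a fixed $a\ge2$. The memory is then $O(a^2n^{1+\delta}\log^2n)$ bits, and the expected time is $n^{O(\log a)}$. The exponent in the dimension-free bounds grows linearly with $a$.

### 4.2. Equations with symmetric Jacobian

When $\Omega$ is a gradient, compression can be done at constant depth, at the cost of storing some small matrices.

**Theorem 4.2.** *Let Hypothesis A hold, and let $\Omega'(x)$ be symmetric for all $x$. A randomized algorithm using only repeatable evaluations of $\Omega$ returns $z$ with $\|\Omega(z)\|\le\varepsilon$. Its answer is always correct, it uses $O(n^{5/3}\ell^2)$ bits, and its expected time is $(n\ell)^{O(1)}$.*

**Proof.** After the reduction in Section 3, put $P=n\ell$ and $k=\lceil n^{1/3}\rceil$. Solve all equations of dimension at most $k$ by the dense version of Remark 3.1. Here $S_0=0$, and every $J$ in Lemma 4.2 is symmetric positive definite.

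Consider the Schur complement

$$B=J-JQ(Q^TJQ)^{-1}Q^TJ .$$

It is positive semidefinite, and $J-B=U(Q^TJQ)U^T$ has rank at most $k$. For every $u$ we have $Bu=Jv$ for a vector $v$ with $\Pi^\perp v=\Pi^\perp u$ and $\Pi Jv=0$. Hence (4.1) and (4.3) give

$$\|B\|\le K_1,\qquad UU^T\preceq K_1J. \tag{4.5}$$

The form $B$ depends only on $J$ and on the subspace $V$. It can thus be described without $H$ by storing $x$ and a basis of $V$ in the original coordinates, which takes $O(nk\ell)$ bits. When we store $B$, we use the Schur complement for the rounded basis. It has norm at most $2K_1$ and keeps the positivity and rank properties.

We maintain a background matrix $\Sigma$. Initially $\Sigma=\Sigma_0$ is a multiple of the identity in the original coordinates, chosen so that $2^{-O(\ell)}I\preceq\Sigma_0\preceq I$ in normalized coordinates. Run Lemma 4.2 from $\Sigma_0$, and construct $X$ in each round as follows.

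Write $\Sigma=ZZ^T$, taking the Cholesky factor in the original coordinates. The matrix $E=Z^{-1}JZ^{-T}$ is the same in both coordinate systems. Apply Lemma 2.2 to $E/(4n)$ with column limit $n+1$. The resulting subspace $\mathcal Y$ satisfies

$$v^TE^{-1}v\le\tfrac12\|v\|^2\quad(v\in\mathcal Y),\qquad e^TEe\le8n^2\|e\|^2\quad(e\perp\mathcal Y). \tag{4.6}$$

In particular, $E$ has at least $\dim\mathcal Y$ eigenvalues that are at least $2$.

Suppose first that $\dim\mathcal Y\ge k^2+k$. By interlacing, $Z^{-1}BZ^{-T}$ has at least $k^2$ eigenvalues that are at least $2$. Store $B$ and add it to $\Sigma$. This multiplies $\det\Sigma$ by at least $3^{k^2}$. After $t$ additions,

$$3^{k^2t}\,2^{-O(n\ell)}\le(1+2K_1t)^n .$$

So there are $O(n\ell/k^2)$ additions in all, and $\|\Sigma\|\le P^{O(1)}$ throughout. After an addition, recompute $Z$, $E$ and $\mathcal Y$. Now $J\preceq\Sigma+(J-B)$, so $E$ has at most $k$ eigenvalues above $1$, and $\dim\mathcal Y\le k$.

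We may therefore assume that $\dim\mathcal Y<k^2+k$. Let $Q_{\mathcal Y}$ be the orthonormal basis from Lemma 2.2. Store a rounding $\Xi$ of the matrix $Q_{\mathcal Y}^TZ^{-1}U$, which has $O(k^3)=O(n)$ entries. Put $\tilde U=ZQ_{\mathcal Y}\Xi$. By (4.5) and (4.6), allowing for rounding,

$$\|Z^{-1}(U-\tilde U)\|^2\le9n^2K_1 .$$

Consequently,

$$X=2\tilde U\tilde U^T+18n^2K_1\Sigma\qquad\text{satisfies}\qquad UU^T\preceq X\preceq P^{O(1)}I .$$

In the original coordinates, $X$ is an expression of depth $O(1)$ that does not involve $H$. Besides the stored terms of $\Sigma$, it needs $x$, $\Xi$, the column indices of $\mathcal Y$ and the current number of terms of $\Sigma$. These take $O(n\ell)$ bits.

Lemma 4.2 stops after $O(n\ell/k)$ rounds, and $K_2$ times its output satisfies (4.2). The total description has

$$O\Big(\frac{n\ell}{k}\cdot n\ell+\frac{n\ell}{k^2}\cdot nk\ell\Big)=O(n^{5/3}\ell^2)$$

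bits. All expressions have constant depth. The dense solver takes polynomial expected time and $O(k^2\ell)$ bits. Lemma 2.1 and Theorem 3.1 complete the proof. ∎

## 5. Conclusions

For solvable monotone equations with a bounded Lipschitz Jacobian, low storage does not force a cost that is a power of $1/\varepsilon$. Nearly linear memory suffices for quasi-polynomial expected time. For symmetric Jacobians, memory of order $n^{5/3}\ell^2$ suffices for polynomial expected time. Both results use only values of the mapping.

The algorithms have large exponents and are not proposed as practical competitors to conjugate gradient projection methods. Two questions are not settled here. We have not proved polynomial time at subquadratic memory for nonsymmetric Jacobians. We have also not treated mappings that are only Lipschitz continuous, since the proofs rely on reading an accurate Jacobian at a point stored with $O(\ell)$ bits per coordinate.
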